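# Price Discrimination Can Hide Behind a Reputation for Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated price-discrimination game of Ananthakrishnan, Ding, Werner, Karimireddy and Jordan (2024), buyers reduce the seller's history to one number, the frequency of discrimination. Reputation is then worth no more to the seller than commitment. We ask what happens when buyers use the whole price record and send the signal that has been best for their own value. The commitment bound fails, even in the original game with two values and two signals.

For sellers whose record settles down, we find the exact long-run value. It has a closed form in the original game, and it is given by a linear program for $k$ values and $m$ signals as evasion becomes cheap. In that limit, the largest factor by which any seller can guarantee to beat commitment is exactly $m(1-(1-1/m)^k)$. For values in $[1,H]$, $\Theta(\varepsilon^{-2}\log H)$ signals are necessary and sufficient to collect a $1-\varepsilon$ share of the total surplus. The seller does so with posted prices that buyers may refuse, while quoting any two signals the same price in all but an $O(\varepsilon)$ fraction of rounds.

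## 1 Introduction

A firm's promise not to use personal data is hard to verify directly, so it is natural to check outcomes instead. An auditor records the prices shown to different customer profiles. Customers read the record and decide whether to disguise themselves.

Ananthakrishnan et al. (2024) give a game-theoretic account of this process. Buyers send signals about their values and can falsify them at a cost. A seller with commitment power ignores the signals just often enough to keep buyers truthful, and earns a utility $\mathbb U_1^*$. Without commitment, the seller can reach $\mathbb U_1^*$ through reputation (their Proposition 4) but cannot exceed it (their Proposition 5).

Buyers in that protocol see past signals and prices, but act only on an estimate of how often two signals were priced differently. In particular, a low-value buyer never evades, whatever the record shows. We study buyers who look up how each signal has been priced and send the one that has been best for them.

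Against these buyers the seller can do far better than commitment. The record itself sorts them by value, and it does so while showing almost no difference between signals.

**Motivating example.** A retailer quotes prices by browser profile, and a price-tracking site publishes the history of each profile. For every profile, the retailer runs a short giveaway, raises the price step by step, and then rests at the list price for a long time. The cycles of different profiles are staggered.

For a given customer, a profile's record improves while its price is well below her value. It stops improving when the price gets close to her value. So the profile with the best record is the one whose price has just climbed to about what she is willing to pay. She picks it, sees an acceptable price, and buys. Customers with other values pick other profiles for the same reason.

### 1.1 Preview of contributions

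Section 2 extends the game to $k$ values and $m$ signals. Section 3 asks what the seller can guarantee against all buyers with consistent estimates of the price record. We write $\mathbb U_\infty^*$ for this value when the seller keeps her record steady.

1. In the original two-by-two game, we compute $\mathbb U_\infty^*$ as a function of the evasion costs. It can exceed $\mathbb U_1^*$, and when it does, the seller induces the *low*-value buyers to evade (Theorem 1).
2. In general, as evasion costs vanish, $\mathbb U_\infty^*$ tends to the value of an explicit linear program. Staggered price cycles attain it (Theorem 2).
3. In the same limit, no seller, steady or not, guarantees more than $m(1-(1-1/m)^k)$ times the commitment value. This factor is tight for all $m$ and $k$ (Theorem 3).
4. For values in $[1,H]$, collecting a $1-\varepsilon$ share of the surplus takes $\Theta(\varepsilon^{-2}\log H)$ signals. It can be done with an audited discrimination rate of at most $3\varepsilon$ (Theorem 4).
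5. If one fixed signal must be cheapest in every round, tracking adds at most the buyer's evasion cost to the monopoly revenue (Proposition 2).

### 1.2 Related work

The closest results concern *selling to mean-based learners*, who favor the action with the best history. Braverman et al. (2018) extract nearly the full surplus by giving the item away and later charging more than it is worth. Deng et al. (2019a) make this prior-free, and Cai et al. (2023) extend it to several bidders. We borrow two ideas from this work: an early gift can attract a learner, and one option can be passed from lower to higher values over time. The second is explicit in Cai et al.

These full-surplus constructions rely on overpayment. For buyers who never overbid in a monotone auction, Braverman et al. show that the optimal revenue can be an arbitrarily small share of the surplus. Our buyers have a different protection: they see the price and may refuse it. We show that this does not prevent full extraction. Our schedules also need no horizon and reuse a fixed set of signals, and we determine the value of each number of signals.

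In *repeated Stackelberg games*, mean-based followers are known to be exploitable in some games (Deng et al., 2019b). In Bayesian games, even running a no-swap-regret algorithm for each type can be exploited (Mansour et al., 2022). Calibrated followers hold the leader to the commitment value (Haghtalab et al., 2023). Hebbar and Langbort (2024) study a leader who learns against followers responding to an average of her past play.

In economics, *coarse readings of history* appear in Piccione and Rubinstein (2003), where a price sequence separates consumers by their ability to recognize patterns, and in the reputation model of Jehiel and Samuelson (2012). Our buyers all read the history in the same way and are separated by their values.

## 2 A Price-Discrimination Game with Many Signals

**Definition 1 (PD game).** There are values $0<\theta_1<\dots<\theta_k$ with probabilities $\mu_i>0$, signals $s\in[m]$ with $m\ge2$, and costs $c_B,c_S\ge0$. Type $i$ has a truthful signal $\nu(i)$. Let $e_{is}=\mathbb 1\{s\ne\nu(i)\}$.

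1. **Types.** Each buyer independently draws type $i$ with probability $\mu_i$.
2. **Signals.** The buyer sends a signal $s$. If $e_{is}=1$ she *evades*, which costs her $c_B$ and the seller $c_S$.
3. **Prices.** The seller's pricing rule $\pi=(\pi_s)_{s\in[m]}$ assigns each signal a distribution on $[0,\infty)$. The buyer is quoted $p\sim\pi_s$.
4. **Purchases.** The buyer buys if and only if $p\le\theta_i$. She then gains $\theta_i-p$ and the seller gains $p$.

All utilities are per buyer. The *binary game* is the original case: $k=m=2$, values $\underline\theta<\overline\theta$ with truthful signals $\underline s,\overline s$, and probability $\mu$ of the high value. There we write $\Delta\theta=\overline\theta-\underline\theta$, assume $0<c_B<\Delta\theta$, and set $\alpha^*=c_B/\Delta\theta$.

**Notation.** Let $\theta_0=0$ and $\mathcal P=\{\theta_0,\dots,\theta_k\}$. For a finite measure $y$ on prices, write $|y|$ for its mass. Type $i$'s purchase probability, surplus and payment are

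$$x_i(y)=y([0,\theta_i]),\qquad u_i(y)=\int(\theta_i-p)^+\,dy(p),\qquad r_i(y)=\theta_ix_i(y)-u_i(y).$$

The monopoly revenue is $\mathsf{Rev}=\max_i\theta_i\sum_{j\ge i}\mu_j$, and the total surplus is $\mathsf{Val}=\sum_i\mu_i\theta_i$.

We can *round* prices to $\mathcal P$. Lower any price above $\theta_k$ to $\theta_k$, and replace a price between two neighbors in $\mathcal P$ by the lottery on them with the same mean. Rounding preserves every $u_i$ and lowers no $r_i$.

### 2.1 The commitment benchmark

Let $\mathbb U_1^*$ be the seller's best utility when she commits to a pricing rule and buyers best respond, with ties broken in her favor. We record two standard facts, proved in Appendix A.

**Proposition 1.** (a) $\mathsf{Rev}\le\mathbb U_1^*\le(\sqrt{\mathsf{Rev}}+\sqrt{c_B})^2$.

(b) In the binary game,

$$\mathbb U_1^*=\max_{x\in[0,1]}\Big\{(1-\mu)\underline\theta x+\mu\big(\overline\theta-(x\Delta\theta-c_B)^+\big)\Big\}=\max\big\{\underline\theta+\mu c_B,\ \mu\overline\theta+\alpha^*(1-\mu)\underline\theta\big\}.\tag{1}$$

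Part (b) agrees with the commitment value of Ananthakrishnan et al. Part (a) says that cheap evasion makes tracking nearly worthless under commitment.

## 3 Repeated Interactions

### 3.1 Setup

In each round $t$, the seller chooses a rule $\pi_t$ based on the past. New buyers choose their signals without seeing $\pi_t$. The *record* of signal $s$, and its *score* for type $i$, are

$$\bar\pi_{t,s}=\frac1t\sum_{\tau\le t}\pi_{\tau,s},\qquad g_{t,i}(s)=u_i(\bar\pi_{t,s})-c_Be_{is}.$$

Let $\bar U_T$ be the seller's expected average utility over the first $T$ rounds.

### 3.2 Model of the buyers

**Definition 2 (Consistent buyers).** In round $t$, a buyer of type $i$ holds estimates $\hat u_{t,i}(s)$ and sends a signal maximizing $\hat u_{t,i}(s)-c_Be_{is}$. The buyers are *consistent* if, against every seller, $\hat u_{t,i}(s)-u_i(\bar\pi_{t-1,s})\to0$ in probability for all $i$ and $s$.

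This is the convergence that Ananthakrishnan et al. use for the discrimination rate (their Lemma 1), applied to each signal's record. By Azuma's inequality, an auditor who requests one quote per signal per round supplies such estimates.

Buyers have *regret* $\rho_T$ if, for all $i$ and $s$, the expected average utility of type $i$ over $T$ rounds is at least $\mathbb E\,g_{T,i}(s)-\rho_T$. They are *no-regret* if $\rho_T\to0$.

Our main example is *logit buyers*, who in round $t+1$ send $s$ with probability proportional to $\exp(\sqrt t\,g_{t,i}(s))$. They best respond to the record plus fresh Gumbel noise of scale $1/\sqrt t$, so they are consistent. They are also no-regret (Lemma C.1).

### 3.3 Model of the seller

A seller *guarantees* $v$ if $\liminf_T\bar U_T\ge v$ against all consistent buyers. Since this is a lower limit, she cannot meet it by spending her reputation just before a deadline.

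#### 3.3.1 Seller with a steady record

**Definition 3 (Steady seller).** A seller is *$\delta$-steady* if, against all consistent buyers, almost surely

$$\limsup_t u_i(\bar\pi_{t,s})-\liminf_t u_i(\bar\pi_{t,s})\le\delta\quad\text{for all }i,s.$$

We define $\mathbb U_\infty^*=\lim_{\delta\downarrow0}\sup\{v:\text{some $\delta$-steady seller guarantees }v\}$.

In the record, a steady seller looks like one who has committed to a fixed rule. She can nevertheless earn more than any fixed rule.

**Theorem 1 (The binary game).** Let $\beta=c_B/\underline\theta$. If $\beta+2\alpha^*\ge1$, then $\mathbb U_\infty^*=\mathbb U_1^*$. Otherwise,

$$\mathbb U_\infty^*=\max\Big\{\mathbb U_1^*,\ \ \underline\theta+\mu c_B+\lambda^*\big[\mu\Delta\theta-(1-\mu)(c_B+c_S)\big]\Big\},\qquad\lambda^*=\frac{1-\beta-2\alpha^*}{2-\beta}.$$

*Proof sketch.* The seller serves the low type on the *high* signal in a $\lambda^*$ fraction of rounds. During those rounds the unused low signal carries a high price. This spoils its record and keeps the high type truthful. The upper bound reduces to a linear program in four variables. See Appendix C.2. ∎

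For the general game we use the schedule from the motivating example. Write $\langle\cdot\rangle$ for the fractional part.

**Definition 4 (Rotation).** Let $z$ be a finitely supported price distribution with quantile function $P(q)=\min\{p:z([0,p])>q\}$ for $q\in[0,1)$. For $\eta>0$, let $\xi_t=(\ln t)/\eta$. The *rotation* of $z$ quotes signal $s$ the price $P(\langle\xi_t+s/m\rangle)$ in round $t$.

The clock is logarithmic so that each cycle moves the record by a small but fixed amount. Consistent buyers eventually respond to this movement, however slowly their estimates converge.

**Theorem 2 (The value of a steady record).** Let $V_m$ be the value of the following linear program over distributions $z,y_1,\dots,y_k$ on $\mathcal P$:

$$V_m=\max\ \sum_i\mu_ir_i(y_i)\quad\text{subject to}\quad y_i\le mz\ \text{ and }\ u_i(y_i)=u_i(z)\ \text{ for all }i.\tag{2}$$

Then $\mathbb U_\infty^*=V_m$ when $c_B=c_S=0$, and rotations approach this value. Moreover, $\mathbb U_\infty^*\to V_m$ as $(c_B,c_S)\to0$.

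*Proof sketch.* Under a rotation, the best signal for type $i$ is the one whose phase lies in a fixed window of length $1/m$. The prices in this window form an optimal $y_i$ for the given $z$, simultaneously for all types.

For the converse, a steady seller may give different signals different records. The upper envelope of their surplus curves is the surplus curve of a single distribution $z$. We show that the windows of $z$ collect at least as much from every type. See Appendices B and C.3. ∎

**Remark 1 (Apparent and actual privacy).** In (2), the record shows the same distribution $z$ for every signal, as a perfectly private rule would. The prices that type $i$ actually meets follow $y_i$. Its likelihood ratio to $z$ can be as large as $m$.

#### 3.3.2 Unrestricted seller

The upper bounds in this subsection need no steadiness. Logit buyers are both consistent and no-regret, so these bounds limit what any seller can guarantee.

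**Theorem 3 (The largest gain over commitment).** Let $\kappa_{m,k}=m(1-(1-1/m)^k)$. Against buyers with regret $\rho_T$, every seller satisfies

$$\bar U_T\le\kappa_{m,k}\,\mathsf{Rev}+c_B+\rho_T.$$

Conversely, the supremum of $V_m/\mathsf{Rev}$ over distributions with $k$ values equals $\kappa_{m,k}$.

*Proof sketch.* Each increase in payment from one type to the next uses up quantiles of the average record. The quantiles already used leave surplus to all higher types. This gives a geometric recursion, which is tight for widely separated values. See Appendix C.4. ∎

The factor is $3/2$ for two values and two signals. With one signal per value, it grows like $(1-1/e)k$.

**Theorem 4 (Nearly full surplus with a nearly clean record).** Suppose all values lie in $[1,H]$. Let $\varepsilon\in(0,1)$ and $m_0=\lceil4\varepsilon^{-2}\ln H+2\varepsilon^{-1}\rceil$.

(a) If $c_B=c_S=0$ and $m\ge m_0$, a rotation that does not depend on $(\mu_i)$ guarantees $(1-\varepsilon)\mathsf{Val}$. Any two signals receive different prices in an asymptotic fraction of at most $3\varepsilon$ of the rounds.

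(b) If $c_B<\varepsilon/2$ and $m\ge m_0/\varepsilon$, then $\mathbb U_\infty^*\ge(1-2\varepsilon)\mathsf{Val}-c_S$.

(c) Let $c_B=c_S=0$, $\varepsilon\le1/8$ and $H\ge256$. There is a value distribution on $[1,H]$ for which $\limsup_T\bar U_T\ge(1-\varepsilon)\mathsf{Val}$ against no-regret buyers requires $m\ge\ln H/(384\varepsilon^2)$.

*Proof sketch.* Charging everyone nearly her value takes about $\varepsilon^{-1}\ln H$ price levels. Each must be available almost always, so each occupies about a $1/m$ share of the average record. Together the discounts may occupy only an $O(\varepsilon)$ share, or the high types keep too much. See Appendix C.5. ∎

#### 3.3.3 Seller with a fixed cheapest signal

All our schedules change which signal is cheapest. A large gain is impossible without this.

**Proposition 2.** Suppose there is a signal $s_0$ such that, in every round, every $\pi_{t,s}$ first-order stochastically dominates $\pi_{t,s_0}$. Against buyers with regret $\rho_T$, we have $\bar U_T\le\mathsf{Rev}+c_B+\rho_T$.

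*Proof.* Let $z=\mathbb E\,\bar\pi_{T,s_0}$. Type $i$ buys with average probability at most $x_i(z)$, and keeps an average surplus of at least $u_i(z)-c_B-\rho_T$. She therefore pays at most $r_i(z)+c_B+\rho_T$. Finally, $\sum_i\mu_ir_i(z)\le\mathsf{Rev}$. ∎

## 4 Examples

**Two values.** Take $\underline\theta=5$, $\overline\theta=15$, $\mu=1/3$ and $c_B=c_S=1$. Then $\mathsf{Rev}=5$, $\mathbb U_1^*=16/3$ and $\mathbb U_\infty^*=6$, so the gain from tracking triples. Up to small perturbations that break ties, the optimal schedule is as follows.

| Share of rounds | Price for $\underline s$ | Price for $\overline s$ | Low type sends | High type sends |
|---|---|---|---|---|
| $1/3$ | 15 | 4 | $\overline s$ | $\overline s$ |
| $2/3$ | 5 | 0 with probability $1/5$, otherwise 15 | $\underline s$ | $\overline s$ |

**Three values.** Take values $1,2,4$ with probabilities $\frac12,\frac14,\frac14$, three signals, and free evasion. This is a rescaling of the running example of Braverman et al. (2018). Commitment earns $1$, and their optimal auction for buyers who never overbid earns $7/6$. In (2), let $z$ put masses $\frac39,\frac29,\frac49$ on the prices $1,2,4$. The three types can then be charged $1,\frac53,\frac{23}9$ on average, so $V_3\ge14/9$.

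## 5 Conclusion

An accurate price record can coexist with nearly perfect price discrimination, because buyers who consult it sort themselves by value. Equal treatment of signals on average does not prevent this. A requirement that holds in every round, as in Proposition 2, does.

The results assume that buyers rely on long-run averages and do not forecast the cycle, and that the record covers signals nobody is currently sending. Two questions remain open. At fixed positive costs, we know the exact value only in the binary game. For sellers whose record keeps oscillating, we have tight worst-case bounds but no formula for each value distribution.

## References

- N. Ananthakrishnan, T. Ding, M. Werner, S. P. Karimireddy and M. I. Jordan (2024). Privacy can arise endogenously in an economic system with learning agents. arXiv:2404.10767.
- S. Balseiro, O. Besbes and F. Castro (2021). Mechanism design under approximate incentive compatibility. arXiv:2103.03403.
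- M. Braverman, J. Mao, J. Schneider and S. M. Weinberg (2018). Selling to a no-regret buyer. *EC*. arXiv:1711.09176.
- L. Cai, S. M. Weinberg, E. Wildenhain and S. Zhang (2023). Selling to multiple no-regret buyers. arXiv:2307.04175.
- Y. Deng, J. Schneider and B. Sivan (2019a). Prior-free dynamic auctions with low regret buyers. *NeurIPS*.
- Y. Deng, J. Schneider and B. Sivan (2019b). Strategizing against no-regret learners. *NeurIPS*.
- E. Gofer and Y. Mansour (2016). Lower bounds on individual sequence regret. *Machine Learning*.
- N. Haghtalab, C. Podimata and K. Yang (2023). Calibrated Stackelberg games: Learning optimal commitments against calibrated agents. arXiv:2306.02704.
- V. Hebbar and C. Langbort (2024). Responding to promises: No-regret learning against followers with memory. arXiv:2410.07457.
- P. Jehiel and L. Samuelson (2012). Reputation with analogical reasoning. *Quarterly Journal of Economics*.
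- Y. Mansour, M. Mohri, J. Schneider and B. Sivan (2022). Strategizing against learners in Bayesian games. *COLT*. arXiv:2205.08562.
- R. Myerson (1981). Optimal auction design. *Mathematics of Operations Research*.
- M. Piccione and A. Rubinstein (2003). Modeling the economic interaction of agents with diverse abilities to recognize equilibrium patterns. *Journal of the European Economic Association*.
- J. Riley and R. Zeckhauser (1983). Optimal selling strategies: When to haggle, when to hold firm. *Quarterly Journal of Economics*.

## A Proofs from Section 2

*Proof of Proposition 1.* Let $y_i$ be the price distribution that type $i$ meets when she best responds. She could copy type $j$'s signal and purchase decisions at a cost of at most $c_B$. Writing $x_j=x_j(y_j)$ and $r_j=r_j(y_j)$, we get

$$\theta_ix_i-r_i\ge\max\{0,\ \theta_ix_j-r_j-c_B\}.\tag{3}$$

(a) Posting the monopoly price gives the lower bound. The upper bound is the rounding argument attributed to Nisan (see Balseiro et al., 2021). For $\gamma\in(0,1)$, offer a menu in which option $j$ gives the item with probability $x_j$ for a payment of $(1-\gamma)r_j$, together with a null option. If type $i$ chooses option $j$, adding her preference inequality to (3) gives $r_j\ge r_i-c_B/\gamma$.

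No menu earns more than $\mathsf{Rev}$ from one buyer (Myerson, 1981; Riley and Zeckhauser, 1983). Hence $\mathbb U_1^*\le\mathsf{Rev}/(1-\gamma)+c_B/\gamma$. Now take the infimum over $\gamma$.

(b) If the low type buys with probability $x$, then (3) leaves the high type a surplus of at least $(x\Delta\theta-c_B)^+$. So the first maximum in (1) is an upper bound. It is attained at $x=1$ or $x=\alpha^*$, which gives the second expression.

To achieve it, price according to the signal with probability $\alpha$, and otherwise post a fixed price, either $\underline\theta$ or $\overline\theta$. At $\alpha=\alpha^*$, these two rules earn the two terms in (1). For $\alpha<\alpha^*$, both types strictly prefer to be truthful. ∎

## B Rotating Prices

**Lemma B.1 (Averaging).** Let $f$ be a 1-periodic step function with values in $[0,M]$ and mean $\bar f$. Let $\phi(\xi)=\int_0^\xi(f-\bar f)$, with mean $\bar\phi$. Put $f_t=\frac1t\sum_{\tau\le t}f(\xi_\tau)$. For fixed $\eta$ and $t\to\infty$,

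$$|f_t-\bar f|\le\eta M+o(1),\qquad\big|f_t-\bar f-\eta(\phi(\xi_t)-\bar\phi)\big|\le\eta^2M+o(1).$$

*Proof.* Define $Kf(\xi)=\eta\int_0^\infty e^{-\eta a}f(\xi-a)\,da$. The map $\tau\mapsto f(\xi_\tau)$ has $O(\log t)$ jumps on $[1,t]$. Replacing the sum by an integral and substituting $\tau=te^{-\eta a}$ gives $f_t=Kf(\xi_t)+o(1)$.

Integration by parts gives $Kf-\bar f=\eta(\phi-K\phi)$. The function $\phi$ is periodic with oscillation at most $M$, and $K$ is an average. This proves the first bound. The same identity applied to $\phi$ gives $|K\phi-\bar\phi|\le\eta M$, which proves the second. ∎

Fix a finitely supported $z$ with quantile function $P$, and define

$$A_i(a)=m\int_a^{a+1/m}(\theta_i-P(q))^+\,dq,\qquad0\le a\le1-1/m.$$

The integrand is nonincreasing. So $A_i$ is continuous and nonincreasing, with $A_i(0)\ge u_i(z)\ge A_i(1-1/m)$. Let $a_i$ be the least solution of $A_i(a)=u_i(z)$.

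We call $[a_i,a_i+1/m)$ the *window* of type $i$. Let $y_i^z$ be the law of $P(q)$ for $q$ uniform on the window. Then $y_i^z\le mz$ and $u_i(y_i^z)=u_i(z)$.

**Lemma B.2 (Buyers select their windows).** Suppose $z(\{0\})>0$, and fix $i$ and $\delta>0$. For all small enough $\eta$, the rotation $(\pi_t)$ of $z$ is $\delta$-steady and has the following property. If random signals $s_t$ satisfy

$$\max_su_i(\bar\pi_{t-1,s})-u_i(\bar\pi_{t-1,s_t})\to0\quad\text{in probability},\tag{4}$$

then $\liminf_T\frac1T\sum_{t\le T}\mathbb E\,r_i(\pi_{t,s_t})\ge r_i(y_i^z)-\delta$.

*Proof.* By the first bound of Lemma B.1, the rotation is $2\eta\theta_k$-steady. Let $f(q)=(\theta_i-P(\langle q\rangle))^+$, with $\phi$ as in that lemma. Apply the second bound to the shifts of $f$. Since $\xi_t-\xi_{t-1}\to0$,

$$\big|u_i(\bar\pi_{t-1,s})-u_i(z)-\eta(\phi(\xi_t+s/m)-\bar\phi)\big|\le\eta^2\theta_i+o(1).\tag{5}$$

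We first find the signals that maximize $\phi(\xi+s/m)$. The phases $\langle\xi+s/m\rangle$ form a grid of spacing $1/m$ in $[0,1)$. Exactly one lies in the window; call its price $p^*(\xi)$. For $\xi$ uniform on $[0,1)$, the law of $p^*(\xi)$ is $y_i^z$.

Let $[a_i,a_i']$ be the solution set of $A_i(a)=u_i(z)$. We have

$$\phi(q+1/m)-\phi(q)=\big(A_i(q)-u_i(z)\big)/m.$$

So a phase below $a_i$ is beaten by the next phase, and a phase above $a_i'+1/m$ is beaten by the previous one. For all but finitely many $\xi\in[0,1)$, every maximizing phase therefore lies in $(a_i,a_i'+1/m)$.

If $a_i=a_i'$, the maximizing phase is the one in the window. If $a_i<a_i'$, then $f(a+1/m)=f(a)$ for almost every $a\in[a_i,a_i']$. By monotonicity, $f$ is then constant on $(a_i,a_i'+1/m)$, with value $u_i(z)>0$. So $P$ is constant there too. In both cases, every maximizing signal has price $p^*(\xi)$.

From the circle $\mathbb R/\mathbb Z$, remove open intervals of total length at most $\delta/(2\theta_i)$ that cover the exceptional points and all jumps of the $m$ prices and of $p^*$. Call the remaining set $E$. By compactness there is $\gamma>0$, independent of $\eta$, such that on $E$ every signal with a price other than $p^*(\xi)$ trails the maximum of $\phi(\xi+s/m)$ by at least $\gamma$.

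Take $\eta<\min\{\gamma/4,\delta/2\}/\theta_i$. When $\xi_t\in E$, (5) shows that such a signal trails the best record by at least $\eta\gamma/2-o(1)$. By (4), in these rounds the buyer is quoted $p^*(\xi_t)$ with probability tending to one. Applying Lemma B.1 to $\mathbb 1_E\,p^*\,\mathbb 1\{p^*\le\theta_i\}$, her average payment has lower limit at least $r_i(y_i^z)-\delta/2-\eta\theta_i$. ∎

For a measure $y$ on $\mathcal P$ and $0\le j<i$, define

$$B_{ij}(y)=\sum_{j<l\le i}(\theta_l-\theta_j)\,y(\theta_l)=(\theta_i-\theta_j)x_i(y)-u_i(y)+u_j(y).\tag{6}$$

**Lemma B.3 (Windows are optimal).** Let $y,z$ be distributions on $\mathcal P$ with $u_i(y)=u_i(z)$ and $B_{ij}(y)\le mB_{ij}(z)$ for all $j<i$. Then $r_i(y)\le r_i(y_i^z)$.

*Proof.* The two surpluses are equal, so it suffices to show $x_i(y)\le x_i(y_i^z)$. We may assume $x_i(y_i^z)<1$, so that the window reaches prices above $\theta_i$.

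If $u_i(z)>0$, define $j<i$ by $\theta_j=P(a_i)$. If $u_i(z)=0$, then $a_i=0$, and we take $j=0$. In both cases the window contains every quantile with price in $(\theta_j,\theta_i]$, and no price below $\theta_j$. Hence $B_{ij}(y_i^z)=mB_{ij}(z)$ and $u_j(y_i^z)=0$. By (6),

$$(\theta_i-\theta_j)x_i(y)-u_i(z)\le B_{ij}(y)\le B_{ij}(y_i^z)=(\theta_i-\theta_j)x_i(y_i^z)-u_i(z).\qquad∎$$

## C Proofs from Section 3

### C.1 Limits of steady sellers

Let $\sigma_{t,i}(s)$ be the conditional probability that type $i$ sends $s$ in round $t$. We need the known fact that exponential weights has small regret in both directions (cf. Gofer and Mansour, 2016).

**Lemma C.1.** For logit buyers, uniformly over all sequences of pricing rules,

$$\frac1T\sum_{t\le T}\sum_s\sigma_{t,i}(s)\big(u_i(\pi_{t,s})-c_Be_{is}\big)=\max_sg_{T,i}(s)+O(T^{-1/2}).$$

*Proof.* Let $Z_t=t\,g_{t,i}\in\mathbb R^m$ and $\Phi_b(Z)=b\ln\sum_se^{Z(s)/b}$, so that $\sigma_{t+1,i}=\nabla\Phi_{\sqrt t}(Z_t)$. We have $0\le\Phi_b(Z)-\max_sZ(s)\le b\ln m$ and $0\le\partial_b\Phi_b\le\ln m$. The second derivative of $\Phi_b$ in a direction $d$ lies in $[0,\|d\|_\infty^2/b]$. Therefore

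$$\Phi_{\sqrt{t+1}}(Z_{t+1})-\Phi_{\sqrt t}(Z_t)=\sigma_{t+1,i}\cdot(Z_{t+1}-Z_t)+O(t^{-1/2}).$$

Sum over $t<T$ and divide by $T$. ∎

**Lemma C.2.** Let $\delta_n\to0$, $(c_B^n,c_S^n)\to(c_B,c_S)$ and $v_n\to v$. Suppose that for each $n$, a $\delta_n$-steady seller guarantees $v_n$ at costs $(c_B^n,c_S^n)$. Then there are distributions $z_s$ on $\mathcal P$ and measures $y_{is}\le z_s$, with each $y_i=\sum_sy_{is}$ a distribution, such that the following hold. Write $w_i=\max_s(u_i(z_s)-c_Be_{is})$ and $\lambda_i=\sum_se_{is}|y_{is}|$.

(i) $y_{is}=0$ unless $s$ attains the maximum defining $w_i$.

(ii) $u_i(y_i)-c_B\lambda_i=w_i$.

(iii) $v\le\sum_i\mu_i(r_i(y_i)-c_S\lambda_i)$.

*Proof.* Run the $n$th seller against logit buyers. Their signal probabilities are determined by the sequence of pricing rules, and so is the seller's conditional expected utility in each round. By the reverse Fatou lemma, some realized sequence is $\delta_n$-steady and gives these utilities an average with upper limit at least $v_n$. Round its prices to $\mathcal P$, which changes no score.

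Choose horizons $T$ that attain the upper limit, and along which

$$\bar\pi_{T,s}\to z_s^n,\qquad\frac1T\sum_{t\le T}\sigma_{t,i}(s)\pi_{t,s}\to y_{is}^n.$$

Then $y_{is}^n\le z_s^n$, and (iii) holds for the $n$th instance. So does (ii), by Lemma C.1.

Suppose the score of $s$ at $z^n$ trails the maximum by more than $2\delta_n$. By steadiness, it trails by a positive constant in all late rounds. Hence $\sigma_{t,i}(s)\to0$ and $y_{is}^n=0$. Letting $n\to\infty$ along a convergent subsequence gives all three claims. ∎

### C.2 Proof of Theorem 1

**Lower bound.** The fixed rules in Appendix A, with $\alpha\uparrow\alpha^*$, show that $\mathbb U_\infty^*\ge\mathbb U_1^*$.

Now suppose $\beta+2\alpha^*<1$. Fix $\lambda\in(\lambda^*,1)$, $\eta\le1$ and $0<\gamma<\min\{c_B,\underline\theta-c_B\}$. Choose a smooth 1-periodic function $h$ that is positive on $(0,\lambda)$ and negative on $(\lambda,1)$, with $\|h\|_\infty+\|h'\|_\infty\le1$. Set

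$$D_0=0,\qquad D_t=\gamma\eta\,t\,h(\xi_t),\qquad d_t=D_t-D_{t-1}.$$

Differentiating in $t$ shows that $|d_t|\le\gamma$. The seller prices as follows.

- If $\langle\xi_t\rangle<\lambda$, signal $\underline s$ gets price $\overline\theta$, and signal $\overline s$ gets price $\underline\theta-c_B-d_t$.
- Otherwise, $\underline s$ gets price $\underline\theta$. Signal $\overline s$ gets price $0$ with probability $(c_B+d_t)/\underline\theta$, and price $\overline\theta$ with the remaining probability.

In every round, the low type's surplus is $0$ on $\underline s$ and $c_B+d_t$ on $\overline s$. Her two scores are thus exactly $0$ and $\gamma\eta h(\xi_t)$. Exclude the rounds in which $\xi_t$ is within $\eta$ of a zero of $h$. By Lemma B.1, they have upper density $O(\eta)$. In the other rounds, with probability tending to one, she evades exactly when $\langle\xi_t\rangle<\lambda$.

By Lemma B.1, the high type's scores on $\overline s$ and $\underline s$ are eventually within $O(\eta+\gamma)$ of

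$$c_B+\Delta\theta\big(\lambda+\beta(1-\lambda)\big)\qquad\text{and}\qquad(1-\lambda)\Delta\theta-c_B.$$

The first exceeds the second by $\Delta\theta(2-\beta)(\lambda-\lambda^*)>0$. So for small $\eta$ and $\gamma$, she is truthful with probability tending to one.

The seller is therefore $O(\eta+\gamma)$-steady and guarantees, up to $O(\eta+\gamma)$,

$$(1-\mu)\big(\underline\theta-\lambda(c_B+c_S)\big)+\mu\big(\overline\theta-c_B-\Delta\theta(\lambda+\beta(1-\lambda))\big).\tag{7}$$

Let $\eta,\gamma\to0$ and then $\lambda\downarrow\lambda^*$. At $\lambda^*$, expression (7) equals the second term in the theorem.

**Upper bound.** Apply Lemma C.2 with fixed costs and $v=\mathbb U_\infty^*$. Write $\lambda=\lambda_1$, $\underline x=x_1(y_{1\underline s})$, $\overline x=x_1(y_{1\overline s})$ and $w=w_2\ge0$. By (ii), (iii) and $w_1\ge0$,

$$v\le(1-\mu)\big(\underline\theta(\underline x+\overline x)-\lambda(c_B+c_S)\big)+\mu(\overline\theta-w).\tag{8}$$

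Every measure $y$ satisfies $u_2(y)\ge u_1(y)+\Delta\theta\,x_1(y)$. Applying this to $z_{\underline s}$ gives the last of the constraints

$$0\le\overline x\le\lambda,\qquad0\le\underline x\le1-\lambda,\qquad w\ge\underline x\Delta\theta-c_B.\tag{9}$$

If $\lambda=0$, then (1) gives $v\le\mathbb U_1^*$.

Suppose $\lambda>0$. By (i), $u_1(z_{\overline s})=w_1+c_B$. By (ii), $u_1(y_{1\overline s})\le w_1+c_B\lambda$. So the measure $z_{\overline s}-y_{1\overline s}$ gives the low type a surplus of at least $c_B(1-\lambda)$. Since prices are nonnegative, it has mass at least $\beta(1-\lambda)$ on $[0,\underline\theta]$. Hence

$$w\ge c_B+\Delta\theta\big(\overline x+\beta(1-\lambda)\big).\tag{10}$$

Maximize the right side of (8) over $(\lambda,\underline x,\overline x,w)$, subject to the six inequalities in (9) and (10). The maximum occurs at a vertex, where at least four of them are tight.

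- If $\underline x=0$ or $\overline x=0$ there, then $w\ge((\underline x+\overline x)\Delta\theta-c_B)^+$. By (1), the value is at most $\mathbb U_1^*$.
- Otherwise the other four are tight. Then $\overline x=\lambda\in(0,1)$, $\underline x=1-\lambda$ and $2\alpha^*+\lambda=(1-\lambda)(1-\beta)$. This forces $\beta+2\alpha^*<1$ and $\lambda=\lambda^*$, and the value is (7) at $\lambda^*$. ∎

### C.3 Proof of Theorem 2

**Lower bound.** Take an optimal solution of (2). Mix each of its distributions with the point mass at price $0$, using a common weight $\gamma>0$. The result is feasible, has value $(1-\gamma)V_m$, and satisfies $z(\{0\})>0$. Since $y_i\le mz$, Lemma B.3 gives $r_i(y_i^z)\ge r_i(y_i)$.

At zero costs, consistent buyers satisfy (4). By Lemma B.2, for every $\delta>0$ some $\delta$-steady rotation guarantees $V_m-\delta$.

For positive costs, we cancel the advantage of the truthful signal. The map $y\mapsto(u_i(y))_{i=1}^k$ is an affine injection from the $k$-dimensional simplex of distributions on $\mathcal P$ into $\mathbb R^k$. Its image therefore contains a cube with some center $\omega$ and half-side $b>0$, both independent of the costs. Choose distributions $q_s$ with

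$$u_i(q_s)=\omega_i-b\,\mathbb 1\{s=\nu(i)\}\quad\text{for all }i.$$

For $c_B<b$, let $\chi=c_B/b$ and use the rule $(1-\chi)\pi_{t,s}+\chi q_s$, where $(\pi_t)$ is the rotation. The score of $s$ for type $i$ becomes

$$(1-\chi)u_i(\bar\pi_{t,s})+\chi\omega_i-c_B.$$

So consistent buyers still satisfy (4), and $\mathbb U_\infty^*\ge(1-c_B/b)V_m-c_S$.

**Upper bound.** It suffices to show $v\le V_m$ in Lemma C.2 when the limiting costs are zero. In that case $u_i(y_i)=w_i=\max_su_i(z_s)$. Put $w_0=0$.

The function $\theta\mapsto\max_s\int(\theta-p)^+dz_s(p)$ is convex, nondecreasing and 1-Lipschitz, and it vanishes at $0$. So its chord slopes between neighbors in $\mathcal P$ are nondecreasing and lie in $[0,1]$. Define a distribution $z$ on $\mathcal P$ by

$$x_i(z)=\frac{w_{i+1}-w_i}{\theta_{i+1}-\theta_i}\quad(0\le i<k),\qquad x_k(z)=1.$$

Then $u_i(z)=w_i$ for all $i$.

Suppose $y_{is}\ne0$. By (i), $u_i(z_s)=u_i(z)$, while $u_j(z_s)\le u_j(z)$ for every $j$. Taking $j=i+1$ and comparing slopes gives $x_i(z_s)\le x_i(z)$; for $i=k$ both sides equal one. By the second expression in (6), $B_{ij}(z_s)\le B_{ij}(z)$ for all $j<i$.

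By the first expression in (6), $B_{ij}$ is linear and monotone. Summing over the signals that type $i$ uses gives $B_{ij}(y_i)\le mB_{ij}(z)$. Lemma B.3 now yields $r_i(y_i)\le r_i(y_i^z)$. Since $(z,y_1^z,\dots,y_k^z)$ is feasible for (2), claim (iii) gives $v\le V_m$. ∎

### C.4 Proof of Theorem 3

**Upper bound.** Let $z=\frac1m\sum_s\mathbb E\,\bar\pi_{T,s}$, and let $y_i$ be the expected average distribution of the prices quoted to type $i$. Round both to $\mathcal P$, and put $\zeta=c_B+\rho_T$. The definitions and the regret bound give

$$\bar U_T\le\sum_i\mu_ir_i(y_i),\qquad y_i\le mz,\qquad u_i(y_i)\ge u_i(z)-\zeta.\tag{11}$$

Extend the quantile function $P$ of $z$ by zero to negative arguments, and let $Q(b)=m\int_{b-1/m}^bP$ for $b\in[0,1]$. This function is continuous and nondecreasing, with $Q(0)=0$. Since $P$ is nondecreasing, $\int_0^bP=\int_{b-1}^bP\le Q(b)$.

Among measures of mass at most one that lie below $mz$, type $i$'s payment is largest for the one using the highest prices she accepts. So $r_i(y_i)\le Q(x_i(z))$. Together with (11), this gives $r_i(y_i)\le R_i+\zeta$, where

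$$R_i=\min\Big\{Q(x_i(z)),\ \int_0^1\min\{P,\theta_i\}\Big\}.$$

The $R_i$ are nondecreasing, with $R_0=0$. Let $b_i$ be the least $b\ge0$ with $Q(b)=R_i$. Then $b_0=0$ and $b_{i-1}\le b_i\le x_i(z)$. We bound the increments in two ways:

$$R_i-R_{i-1}\le m\int_{b_{i-1}}^{b_i}P\le m\theta_i(b_i-b_{i-1}),$$

$$R_i\le\int_0^{b_{i-1}}P+\theta_i(1-b_{i-1})\le R_{i-1}+\theta_i(1-b_{i-1}).$$

Let $S_i=\sum_{j=1}^i(R_j-R_{j-1})/\theta_j$. The first bound gives $S_i\le mb_i$. The second then gives $S_i-S_{i-1}\le1-S_{i-1}/m$, that is,

$$m-S_i\ge(1-1/m)(m-S_{i-1}).$$

Hence $S_k\le\kappa_{m,k}$. Summing by parts,

$$\sum_i\mu_iR_i=\sum_j\frac{R_j-R_{j-1}}{\theta_j}\cdot\theta_j\sum_{i\ge j}\mu_i\le\kappa_{m,k}\,\mathsf{Rev}.$$

The argument used only (11), so it also shows $V_m\le\kappa_{m,k}\mathsf{Rev}$.

**Tightness.** For $L>1$, take $\theta_i=L^{i-1}$ and $\sum_{j\ge i}\mu_j=1/\theta_i$. Then $\mathsf{Rev}=1$ and $\mu_i\theta_i\ge1-1/L$. With $a=1-1/m$, set $z(\theta_j)=a^{j-1}/m$ for $1\le j<k$, and $z(\theta_k)=a^{k-1}$.

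Let $y_i$ agree with $z$ below $\theta_i$ and put its remaining mass $a^{i-1}$ on $\theta_i$. This is feasible for (2), so

$$V_m\ge\sum_i\mu_i\theta_ia^{i-1}\ge(1-1/L)\,\kappa_{m,k}.$$

Let $L\to\infty$. ∎

### C.5 Proof of Theorem 4

(a) Let $N=\lfloor2\varepsilon^{-1}\ln H\rfloor+1$, so that $N/m\le\varepsilon/2$. Let $z$ put mass $\varepsilon/2$ on price $0$, mass $1/m$ on each level $e^{j\varepsilon/2}$ for $0\le j<N$, and the rest on $H$. Then

$$\varepsilon\theta_i/2\le u_i(z)<\varepsilon\theta_i.$$

Let $p$ be the highest level not exceeding $\theta_i$, and let $a$ be the first quantile with price $p$. We have $A_i(a)=\theta_i-p\le\varepsilon\theta_i/2\le u_i(z)$, so $a_i\le a$. Thus type $i$ accepts every price in her window, and

$$r_i(y_i^z)=\theta_i-u_i(z)>(1-\varepsilon)\theta_i.$$

Lemma B.2 gives the guarantee for small $\eta$, and the choice of $\eta$ does not involve $(\mu_i)$. By Lemma B.1, each signal has price $H$ outside a set of rounds of upper density at most $\varepsilon+\eta$. Taking $\eta\le\varepsilon/2$ gives the bound $3\varepsilon$.

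(b) Choose the $m_0$ signals whose truthful senders contribute least to $\mathsf{Val}$. Together they contribute at most $\varepsilon\mathsf{Val}$. Run the rotation from (a) on these signals alone, and quote $H$ to all others.

Consider a type whose truthful signal is outside the rotation. Her score on every nonrotating signal is at most zero. Her score on every rotating signal is at least $(\varepsilon/2-\eta)\theta_i-c_B-o(1)$, which is bounded away from zero for small $\eta$. All rotating signals cost her the same $c_B$.

So, with probability tending to one, she sends a rotating signal, and (4) holds among those signals. As in (a), she pays at least $(1-\varepsilon)\theta_i$ in the long run. The seller thus guarantees $(1-\varepsilon)^2\mathsf{Val}-c_S$ for all small $\eta$.

(c) Let $d=-\ln(1-4\varepsilon)$, so that $d\le\min\{6\varepsilon,\ln2\}$. Let $n=\lfloor\ln H/(4d)\rfloor$. Since $H\ge256$,

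$$nd\ge\tfrac18\ln H\ge\ln2.$$

Take $k=4n$ values $\theta_i=e^{(i-1)d}\in[1,H]$, with $\mu_i$ proportional to $1/\theta_i$.

Suppose $\limsup_T\bar U_T\ge(1-\varepsilon)\mathsf{Val}$. Passing to a limit in (11) gives distributions on $\mathcal P$ with $y_i\le mz$ and $u_i(y_i)\ge u_i(z)$. Their relative losses $\ell_i=1-r_i(y_i)/\theta_i\ge0$ satisfy $\sum_i\ell_i\le4n\varepsilon$.

Any price in $\mathcal P$ other than $\theta_i$ collects at most $(1-4\varepsilon)\theta_i$ from type $i$. So $\ell_i\ge4\varepsilon(1-y_i(\theta_i))$, and therefore $\sum_i(1-y_i(\theta_i))\le n$. It follows that

$$x_{2n}(z)\ge\frac1m\sum_{i=1}^{2n}y_i(\theta_i)\ge\frac nm.$$

Each of the $n$ types with $i>3n$ has $\theta_i\ge2\theta_{2n}$, and so $\ell_i\ge u_i(z)/\theta_i\ge n/(2m)$. Hence $n^2/(2m)\le4n\varepsilon$, which gives

$$m\ge\frac n{8\varepsilon}\ge\frac{\ln H}{384\,\varepsilon^2}.\qquad∎$$
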